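# How fast can virtual convex hulls localize a mobile network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best convergence rate of localization by convex barycentric updates when a planar network has fewer than three anchors. We consider noiseless measurements, fixed anchors, and a fixed number $N$ of agents performing independent isotropic random walks in a rectangle $D$, with step size $\delta\to0$. An agent may combine estimates that other nodes held at present or past locations, as in the virtual convex hull method of Safavi and Khan.

With one anchor and $N\ge3$, the optimal exponential rate per step is $(1+o(1))\frac{\pi Nh}{|D|}\ln\ln\frac1\delta$, where $h\asymp\delta^2$ is the variance of one coordinate of a step. With two anchors and $N\ge2$, it is $\Theta(\delta^2\ln^2\frac1\delta)$. Unlimited range, memory and communication rounds cannot beat these rates, and a local algorithm that stores past contacts attains them. Finally, if an agent may also use its *own* past locations as vertices, with no lower bound on the anchor weight, then the optimal one-anchor rate is $\Theta(\delta)$ for every $N\ge1$.

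## I. Introduction

Barycentric coordinates turn range-based localization into a linear iteration. For static planar networks, Khan, Kar and Moura [1] showed that the iteration converges when the agents lie in the convex hull of three anchors and have suitable neighbors. Signed coordinates remove the hull requirement, at the cost of convexity [2].

For mobile networks, Safavi and Khan [3] introduced the *virtual convex hull*, a triangle whose vertices are the places where three other nodes were met. Their main conclusion is that motion can replace two of the three anchors, provided that the network has at least four nodes. Ref. [4] develops a version with physical neighbors, and [5] surveys both. The convergence proofs divide a product of sub-stochastic matrices into slices [6] and bound the contraction in terms of the slice lengths. The effect of mobility on convergence time has been studied for gossip averaging [7], where the weights need not reproduce the node locations. To our knowledge, no earlier result limits the rate of all convex barycentric algorithms in terms of the speed of the agents.

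In this paper, we ask how well motion replaces the missing anchors. We call any algorithm that forms convex barycentric combinations of other nodes' present or past estimates a *hull algorithm*. For noiseless measurements, fixed anchors, fixed $N$, and random walks in a rectangle with step size $\delta\to0$, we obtain the following optimal rates.

| Setting | Optimal rate per step |
|---|---|
| One anchor, $N\ge3$ | $(1+o(1))\,\frac{\pi Nh}{\lvert D\rvert}\ln\ln\frac1\delta$ |
| Two anchors, $N\ge2$ | $\Theta(\delta^2\ln^2\frac1\delta)$ |
| One anchor, own past locations allowed, $N\ge1$ | $\Theta(\delta)$ |

With three non-collinear anchors, by contrast, a rate independent of $\delta$ is attainable. For the steps simulated in [3], whose length is uniform on $[0,\delta]$, we have $h=\delta^2/6$.

The first row has a second reading. If we measure time in units of $1/h$ steps, then the motion approaches a fixed diffusion and $1/h$ is the update frequency. The best rate per unit time therefore grows only as the *iterated logarithm* of the update frequency. Its leading constant depends on neither the communication radius nor the position of the anchor.

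The last row identifies the restriction responsible for the slowdown, and it reduces the four nodes of [3] to two. Using a vehicle's own past positions is familiar from single-beacon navigation [8]. What we add is the nearly quadratic separation that it produces among convex algorithms.

Our bounds concern convex updates. They are not information-theoretic, since exact odometry and three ranges to one anchor already permit trilateration.

Section II formulates the problem, and Section III gives the geometric inequality behind all of our impossibility results. Section IV presents the algorithm, and Section V establishes the first two rows of the table. Section VI establishes the third, and Section VII concludes.

## II. Preliminaries and Problem Formulation

Let $D$ be a rectangle of area $|D|$ containing $N$ agents and $M$ anchors, and let $x_k^i$ be the true location of agent $i$ at time $k$. Let $F:\mathbb R^2\to D$ fold the plane onto $D$ by reflections in its sides. This map is $1$-Lipschitz and periodic, and its period torus has area $4|D|$. We make the following assumptions.

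**A0:** The anchors are fixed at distinct, known, interior points of $D$. If $M=1$, the anchor is the origin.

**A1:** The motion is $x_k^i=F(z^i+W_k^i)$, where $W_k^i=\delta(\xi_1^i+\dots+\xi_k^i)$. The $z^i$ are uniform on the torus. The $\xi_k^i$ are copies of a rotation-invariant vector $\xi$ with $|\xi|\le1$ and $\mathbb E|\xi|^2>0$. All these variables are independent. We put $h=\delta^2\mathbb E|\xi|^2/2$.

**A2:** Measurements are exact. As in the update of [3], an agent adds its true displacement to its estimate after each move. It can compute barycentric coordinates with respect to past contact locations and its own past locations.

Under A1, the agents are independent Markov chains, and $x_k^i$ is uniform on $D$. The stationary process of torus positions and steps is mixing, because each nontrivial character of the torus has mean of modulus less than one under the step law. We may thus apply the ergodic theorem to blocks of any fixed length.

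A *record* of a node is a pair $(y,\hat y)$ consisting of a true location and an estimate that the node held there. An agent creates a record initially, after each move, and after each update. Time $k$ consists of the move to $x_k^i$ (if $k\ge1$), followed by finitely many updates.

**Definition 1.** In a *hull algorithm*, each update of agent $i$ at time $k$ has the form
$$
\hat x^i\leftarrow\omega\hat x^i+(1-\omega)\sum_l a_l\hat y_l,\qquad a_l\ge0,\quad\sum_l a_l=1,\quad\sum_l a_ly_l=x_k^i. \tag{1}
$$
Here $\omega\in[0,1]$, and the $(y_l,\hat y_l)$ are finitely many existing records of nodes other than $i$. An *extended hull algorithm* may also use records of $i$. In both cases, the choices may depend on the entire trajectories, including their future, but not on the estimates.

The definition places no limit on range or memory. It covers the noiseless algorithms of [3] and [4] with fixed anchors. The displayed recursion in [3] indexes the neighbors' estimates by the current time, whereas the description of the virtual hull uses the estimates received at contact. We follow the description, since only those estimates are available to the agent and refer to the virtual vertices.

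We assign to each record a *residual* $s$. It equals $0$ for anchors and $1$ for the agents' initial records. It is unchanged by motion, and under Eq. (1) it becomes
$$
s\leftarrow\omega s+(1-\omega)\sum_l a_ls_l. \tag{2}
$$
The errors $\hat y-y$ obey the same recursion. Hence an error is at most $s$ times the largest initial error, with equality when all initial errors coincide. From now on we write records as $(y,s)$, and $s_k^i$ denotes the residual of agent $i$ at the end of time $k$.

**Definition 2.** An algorithm has *rate at most* $\lambda$ if, almost surely, $\limsup_k\frac1k\ln(1/s_k^i)\le\lambda$ for every $i$. It has *rate at least* $\lambda$ if, almost surely, $\liminf_k\frac1k\ln(1/s_k^i)\ge\lambda$ for every $i$.

*The problem is to find the best rate as $\delta\to0$, with all other parameters fixed.* Throughout, $\delta$ is sufficiently small, and $c,C$ are positive constants independent of $\delta$.

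**Main idea:** Let $f$ be convex. By Jensen's inequality, an update whose records satisfy $s_l\ge f(y_l)$ has $\sum_l a_ls_l\ge f(x_k^i)$. Thus only motion can carry the residuals below a convex function.

**Challenges and our approach:** With one anchor, multiples of $|y|$ give only the bound $O(\delta)$, because they allow an agent to profit from every step. We add a corner to the function at each agent's location. The corner makes it costly to pass information between separated agents, so that small oscillations yield no cumulative profit. The leading term then comes from rare close approaches to the anchor. An approach within distance $e^{-u}$ reduces the residual by a factor of order $e^{u}$, and it occurs about $\pi N/(|D|u)$ times per $1/h$ steps. Integrating over $u\lesssim\ln(1/\delta)$ produces the iterated logarithm.

## III. A Geometric Bound on Error Reduction

In this section the trajectories are arbitrary, and all anchors are at the origin. For a configuration $p=(p_1,\dots,p_N)$, define
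$$
f_p(y)=|y|+\frac1{2N}\sum_{j=1}^N\big(|y-p_j|-|p_j|\big).
$$
This function is convex and $\frac32$-Lipschitz, and
$$
\tfrac12|y|\le f_p(y)\le\tfrac32|y|. \tag{3}
$$
Let $g_k$ be the largest number such that all records created by the end of time $k$ satisfy $s\ge g_kf_{x_k}(y)$, where $x_k=(x_k^1,\dots,x_k^N)$. By Jensen's inequality, $g_0$ is bounded below by a positive constant when the agents start in a given bounded region.

For a window of times $k_0\le k\le k_1$, let $\eta>0$ be an upper bound on all displacements $|x_k^i-x_{k_0}^i|$. Put
$$
d=\min_{i\ne j}|x_{k_0}^i-x_{k_0}^j|,\qquad \mu^i=\min_{k_0\le k\le k_1}|x_k^i|,\qquad\mu=\min_i\mu^i.
$$

**Lemma 1.** *Suppose that $\mu>0$ and that either*

*(i) the algorithm is a hull algorithm, $N\ge2$, and $d\ge20N\eta$; or*

*(ii) it is an extended hull algorithm and $k_1=k_0+1$.*

*Then $g_{k_1}\ge g_{k_0}/(1+256\eta/\mu)$.*

Appendix A contains the proof. If no agent moves, the conclusion also holds with $\eta=0$, by Jensen's inequality. Note that case (i) involves neither the number of steps nor the distance traveled during the window.

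## IV. Optimal-Rate Localization: Algorithm

Fix a communication radius $r>0$, a self-weight $\beta\in(0,1)$, and a minimum anchor weight $0<\alpha\le(1-\beta)/4$. The values simulated in [3], namely $\beta=0.2$ and $\alpha=0.1$, qualify. In the *greedy algorithm*, each agent keeps track of its residual and does the following at each time.

1. It receives and stores the current record, including the residual, of every node within distance $r$.
2. It lists the *admissible* triangles. These are the nondegenerate closed triangles that contain its location, are formed by stored records of three distinct other nodes, and satisfy $(1-\beta)a_l\ge\alpha$ at each anchor vertex.
3. It selects an admissible triangle of least *value* $\sum_l a_ls_l$. If this value is below its residual, it applies Eq. (1) once, with $\omega=\beta$.

The updates obey the weight restrictions of [3]. The differences are that records are retained and that triangles are compared by value.

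The anchor condition holds whenever each anchor has barycentric coordinate at least $1/4$. Residuals never increase, and an admissible triangle of value at most $w$ leads to a new residual of at most $\beta s+(1-\beta)w$. With
$$
m=\lceil\ln\delta/\ln\beta\rceil=O(\ln(1/\delta)),
$$
we obtain the following property.

**G:** If an agent with residual at most $S$ has an admissible triangle of value at most $w$ at each of $m$ consecutive times, then its residual afterwards is at most $w+\delta S$.

For example, suppose that there are three non-collinear anchors. Each agent spends a fraction of the time, independent of $\delta$, where all its coordinates in their triangle are at least $1/4$. Once it has met the three anchors, each such time multiplies its residual by at most $\beta$. The rate is therefore at least a positive constant.

## V. Optimal-Rate Localization: Analysis

### A. Random walk estimates

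Let $W$ be one of the walks in A1, and let $B$ be a standard planar Brownian motion. The next three lemmas follow from classical arguments, which we give in Appendices B–D.

**Lemma 2.** *(a) For fixed $T$ and $p$, there is a coupling under which*
$$
\mathbb P\Big(\sup_{u\le T}|W_{\lfloor u/h\rfloor}-B_u|>\delta^{1/3}\Big)=O(\delta^p).
$$
*(b) For fixed $T,K,\varepsilon>0$, there is $q>0$ with the following property. For all small $\delta$ and all $K$-Lipschitz curves $\gamma$ with $\gamma(0)=0$, we have $\mathbb P(\sup_{u\le T}|W_{\lfloor u/h\rfloor}-\gamma(u)|\le\varepsilon)\ge q$.*

**Lemma 3.** *Let $t=nh$, let $A_\varepsilon$ be the area of the $\varepsilon$-neighborhood of $\{W_0,\dots,W_n\}$, and let $V=\int_0^{\sqrt t}A_\varepsilon\,d\varepsilon/\varepsilon$. Then*
$$
\mathbb EV=t\,v(n),\qquad \mathbb EV^2\le2(\mathbb EV)^2,
$$
*where $v(n)$ is finite and independent of $\delta$, and $v(n)\le(\pi+o(1))\ln\ln n$ as $n\to\infty$.*

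**Lemma 4.** *Let the origin be interior to $D$. There is a constant $C_0$, and for each $T>C_0$ a constant $C_T$, such that for all $x\in D$ and all small $\varepsilon$,*
$$
\mathbb P\Big(\min_{u\le T}|F(x+B_u)|\le\varepsilon\Big)\ge\frac{\pi(T-C_0)}{|D|\,(\ln(1/\varepsilon)+C_T)}.
$$

### B. Limits on all hull algorithms

**Theorem 1.** *Assume A0–A2 and $N\ge2$.*

*(a) If $M=1$, every hull algorithm has rate at most $(1+o(1))\frac{\pi Nh}{|D|}\ln\ln\frac1\delta$.*

*(b) If the anchors are collinear, every hull algorithm has rate at most $Ch\ln^2\frac1\delta$.*

*Both bounds are uniform over the algorithms.*

*Proof.* We first prove (a). Write $\Lambda=\ln\ln(1/\delta)$.

*Step 1: Decomposition into windows.* Fix $\tau\in(0,1]$, and choose a power of two, $n_*$, with $t_*=n_*h\in(\tau/2,\tau]$. Consider the dyadic subwindows $J=[k_0,k_1]$ of $J_*=[0,n_*]$. Let
$$
\eta_J=\max_i\max_{k\in J}|W_k^i-W_{k_0}^i|,
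$$
define $d_J$ and $\mu_J$ as in Section III, and put $L_J=\ln(1+512\eta_J/\mu_J)$.

Starting from $J_*$, halve every window that has more than one step and satisfies $d_J<20N\eta_J$. Lemma 1 applies to all final windows. A final window is either $J_*$ or a half $I$ of a split window $J$, in which case $\eta_I\le2\eta_J$ and $\mu_I\ge\mu_J$. Therefore
$$
\ln\frac{g_0}{g_{n_*}}\le\Gamma:=L_{J_*}+2\sum_JL_J\mathbf 1\{d_J<20N\eta_J\}. \tag{4}
$$

The variable $\Gamma$ depends only on the motion. We apply Eq. (4) to consecutive blocks of $n_*$ steps and use the ergodic theorem. For every $k'\ge k$, Eq. (3) gives $s_k^i\ge g_{k'}|x_k^i|/2$. By the Borel–Cantelli lemma, $|x_k^i|\ge k^{-2}$ eventually. It follows that the rate is at most $\mathbb E\Gamma/n_*=h\,\mathbb E\Gamma/t_*$.

*Step 2: One window.* Fix a window with $n$ steps, put $t=nh$, and drop the subscript $J$. Since the steps are bounded and centered, the maximal Hoeffding inequality gives $\mathbb E\eta^p\le C_pt^{p/2}$. We have $L\le\sum_iL^i$, where
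$$
L^i=\ln\Big(1+\frac{512\eta}{\mu^i}\Big)\le\int_0^\infty\mathbf 1\{\mu^i\le\varepsilon\}\min\Big\{\frac1\varepsilon,\frac{512\eta}{\varepsilon^2}\Big\}d\varepsilon. \tag{5}
$$

Let $\mathcal S$ denote all steps in the window. These determine $\eta$, as well as the variables $A_\varepsilon^i$ and $V^i$ of Lemma 3 for each agent. Given $\mathcal S$, the torus positions at the start of the window are independent and uniform. The origin has four preimages on the torus, and $|F(z)|$ is the distance from $z$ to the nearest one. Hence
$$
\mathbb P(\mu^i\le\varepsilon\mid\mathcal S)\le\min\{1,A_\varepsilon^i/|D|\}.
$$
We split Eq. (5) at $\sqrt t$, and use $A_\varepsilon^i\le\pi(\eta+\varepsilon)^2$ above that point. This yields
$$
\mathbb E[L^i\mid\mathcal S]\le V^i/|D|+C\big(\eta+\eta^3/\sqrt t\big). \tag{6}
$$

In any pair of agents, at least one differs from $i$. Condition on $\mathcal S$ and on all starting positions except that agent's. This determines $L^i$, and the pair starts within distance $20N\eta$ with conditional probability at most $C\eta^2$. Now sum over pairs and over $i$. Eq. (6), Lemma 3 and the Cauchy–Schwarz inequality give
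$$
\mathbb E\big[L\mathbf 1\{d<20N\eta\}\big]\le C(t^2\Lambda+t^{3/2}). \tag{7}
$$
Here we used $v(n)\le C\Lambda$ for $n\le1/h$.

*Step 3: Summation.* There are $t_*/t$ windows for each dyadic value of $t$, so the sum in Eq. (4) has mean at most $C(t_*^2\Lambda+t_*^{3/2})$. By Eq. (6) and Lemma 3,
$$
\mathbb EL_{J_*}\le(\pi+o(1))Nt_*\Lambda/|D|+C\sqrt{t_*}.
$$
For fixed $\tau$, the rate is thus at most $h\Lambda(\pi N/|D|+C\tau+o(1))$, where $C$ does not depend on $\tau$. Letting $\tau\to0$ proves (a).

*Step 4: Collinear anchors.* Replace every location by its signed distance to the line of the anchors, regarded as a point on an axis of $\mathbb R^2$. This map is affine and $1$-Lipschitz, and it sends all anchors to the origin. It preserves the constraints in Eq. (1), so Step 1 applies to the projected locations with the same residuals. Take $\tau=1$.

A projected uniform point has bounded density. A union bound over the times in the window, and the bound $\eta$ on the displacement, give
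$$
\mathbb P(\mu^i\le\varepsilon\mid\mathcal S)\le C\min\{n\varepsilon,\eta+\varepsilon,1\}.
$$
Splitting Eq. (5) at $\eta/n$ and $\eta$, we get
$$
\mathbb E[L^i\mid\mathcal S]\le C\eta\Big(1+\ln n+\ln^+\frac1\eta\Big)\le C(\eta+\sqrt t)\ln\frac1\delta.
$$
The last step uses $h\le t\le1$ and $\eta\ln^+(\sqrt t/\eta)\le\sqrt t$.

A pair now starts within distance $20N\eta$ with conditional probability at most $C\eta$. The right side of Eq. (7) is therefore replaced by $Ct\ln(1/\delta)$. Each of the $O(\ln(1/\delta))$ dyadic levels, as well as $L_{J_*}$, contributes at most $C\ln(1/\delta)$ to $\mathbb E\Gamma$. This proves (b). ∎

### C. Attaining the limit with one anchor

Let $M=1$ and $N\ge3$. Choose $\rho\le r/4$ such that the closed disc of radius $2\rho$ about the anchor is interior to $D$. All nodes in this disc can communicate. Let $u_1,\dots,u_4$ be the points $(\rho,0),(0,\rho),(-\rho,0),(0,-\rho)$.

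A *frame* of an agent consists of four stored records of other agents, located within $\rho/100$ of $u_1,\dots,u_4$, such that cyclically consecutive records belong to different agents. The network *has level $S$* if every agent has residual at most $S$ and a frame with residuals at most $S$. Once this holds, it holds forever.

A *tour* is a period of $\lceil2/h\rceil$ steps in whose second half all agents stay within $\rho/100$ of a point that traverses, at constant speed, the polygonal path
$$
u_1\to u_2\to\frac{u_1+u_2}8\to\frac{u_1-u_2}8\to u_1\to u_2\to u_3\to u_4.
$$
The first half lets each agent travel to $u_1$. By Lemma 2(b), a period is a tour with probability at least some $q>0$, uniformly in the starting configuration and in small $\delta$.

**Lemma 5.** *Under the greedy algorithm, the following hold.*

*(a) If the network has level $S$ and an agent is at distance $\mu$ from the anchor, then $m$ steps later its residual is at most $(8\mu/\rho+\delta^{1/2})S$.*

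*(b) If, before a tour, all residuals are at most $S$ and one is at most $w$, then afterwards the network has level $w+\delta^{1/2}S$.*

*Proof.* (a) The claim is trivial if $\mu>\rho/8$. Otherwise, the next $m$ locations $x$ satisfy $|x|\le\mu+m\delta\le\rho/4$. Each can be written as $x=ay+by'$, where $y,y'$ are consecutive frame locations, $a,b\ge0$, and $a+b\le2|x|/\rho\le1/2$. The triangle $(0,y,y')$ is admissible and has value at most $2(\mu+m\delta)S/\rho$. Property G gives the claim.

(b) Let agent $i$ have residual at most $w$, and let $j\ne i$. Agent $j$ stores a record of $i$ at a point $y$ near $u_1$. It then stores a record of a third agent at a point $y'$ near $u_2$.

Along the third edge of the path, write the location of $j$ as $ay+by'$. Then $0<a<1/4$ and $|b|<1/4$. The coordinate $b$ starts above $1/10$, ends below $0$, and changes by at most $2\delta/\rho$ per step. At the $m$ times before it first becomes negative, the triangle $(0,y,y')$ is therefore admissible, with value at most $w+2m\delta S/\rho$. By G, the residual of $j$ is then at most $w+\delta^{1/2}S$. The last four vertices of the path supply the frames. ∎

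**Theorem 2.** *Under A0–A2, with $M=1$ and $N\ge3$, the greedy algorithm has rate at least $(1-o(1))\frac{\pi Nh}{|D|}\ln\ln\frac1\delta$.*

*Proof.* Fix $T>C_0$. After the first tour, the network has level $1$. Divide the subsequent time into cycles. A cycle consists of $\lceil T/h\rceil$ steps, then $m$ more steps, and then successive periods of $\lceil2/h\rceil$ steps until one is a tour. Given the past, its length has a geometric tail and mean at most $(T+3/q)/h$.

Let $\mu$ be the least distance of an agent from the anchor in the first part of a cycle. By Lemma 5, the cycle multiplies the level by $\min\{1,8\mu/\rho+2\delta^{1/2}\}$. This is at most $e^{-G}$, where
$$
G=\ln^+\frac{\rho}{9\max\{\mu,\delta^{1/4}\}}=\int_{\delta^{1/4}}^{\rho/9}\mathbf 1\{\mu\le\varepsilon\}\frac{d\varepsilon}\varepsilon.
$$

For small $\varepsilon\ge\delta^{1/4}$, apply Lemma 2(a), and Lemma 4 with radius $\varepsilon/2$, to each agent. Independence and the inequality $1-(1-p)^N\ge Np-N^2p^2$ give
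$$
\mathbb P(\mu\le\varepsilon\mid\text{past})\ge\frac{\pi N(T-C_0)}{|D|\ln(1/\varepsilon)}-O_T\Big(\frac1{\ln^2(1/\varepsilon)}+\delta\Big).
$$
Integration yields
$$
\mathbb E[G\mid\text{past}]\ge\frac{\pi N(T-C_0)}{|D|}\ln\ln\frac1\delta-O_T(1).
$$

For fixed $\delta$, the variables $G$ are bounded. We apply the strong law for martingale differences to them and to the cycle lengths. Since residuals never increase, the rate is at least
$$
\frac{T-C_0}{T+3/q}\cdot\frac{\pi Nh}{|D|}\ln\ln\frac1\delta-O_T(h).
$$
The algorithm and the constants $C_0,q$ do not depend on $T$. Letting $\delta\to0$ and then $T\to\infty$ completes the proof. ∎

### D. Attaining the limit with two anchors

With two anchors, an agent gains almost exact information whenever it crosses the segment between them. Two agents near the segment can repeat this gain by exchanging fresh records, and they can do so at logarithmically many scales.

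**Theorem 3.** *Under A0–A2, with $M=2$ and $N\ge2$, the greedy algorithm has rate at least $ch\ln^2\frac1\delta$.*

*Proof.* Choose coordinates in which the anchors are $(\pm\ell,0)$, and call the second coordinate the *height*. Let $U$ be a closed disc about the origin, interior to $D$, of radius $\rho\le\min\{r/2,\ell/4\}$.

Suppose that $x,y\in U$, that $y$ has positive height, and that the height of $x$ is $\zeta$ times that of $y$, where $0\le\zeta\le1/8$. In the triangle formed by $y$ and the anchors, the coordinate of $x$ at $y$ is $\zeta$. Its anchor coordinates are at least $(1-\zeta)/2-(1+\zeta)\rho/(2\ell)\ge1/4$.

By symmetry, it suffices to treat agents $1$ and $2$. Almost surely each eventually meets both anchors, and we discard the time before this. Let $H_k\in\mathbb R^2$ be their pair of heights, and put $R_k=|H_k|$ and $n_k=\lceil R_k^2/h\rceil$.

Call $k$ *eligible* if both agents are within $\rho/2$ of the origin and $\delta^{1/2}\le R_k\le\rho/10$. Call an eligible $k$ *successful* if the following hold during $[k,k+n_k]$:

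- both agents remain in $U$, and $|H|\ge R_k/2$ throughout;
- at some time both heights are at least $R_k/2$, and at a later time both are negative.

An eligible time is successful with conditional probability at least a constant. Indeed, it suffices that $H$ follow the circle of radius $R_k$ twice around while the first coordinates stay constant, all with error at most $R_k/10$. Lemma 2(b) applies after scaling by $1/R_k$, since the scaled step size is at most $\delta^{1/2}$.

During a successful interval, the agents exchange records at heights at least $\delta^{1/2}/2$. At the $m$ times before an agent's height next becomes negative, that height lies in $[0,m\delta]$. The other agent's record and the anchors then form an admissible triangle with $\zeta\le2m\delta^{1/2}$. By G, the interval multiplies $\max\{s^1,s^2\}$ by at most $2m\delta^{1/2}+\delta\le\delta^{1/3}$.

It remains to count disjoint successful intervals. Let $Z_k=1/n_k$ if $k$ is successful, and $Z_k=0$ otherwise. Restricted to the event that both agents are within $\rho/2$ of the origin, the law of $H_k$ has density bounded below on $\{|H|\le\rho/10\}$. Hence
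$$
\mathbb EZ_k\ge c\int_{\delta^{1/2}}^{\rho/10}\frac h{R^2}\,R\,dR\ge ch\ln\frac1\delta.
$$

Select the first successful interval, then the first that starts after it ends, and so on. Every successful time lies in a selected interval $[k,k+n_k]$. Each $k'$ in this interval has $n_{k'}\ge n_k/4$, so the sum of $Z_{k'}$ over the interval is at most $8$. By the ergodic theorem, the asymptotic number of selected intervals per step is at least $\mathbb EZ_k/8$. Each adds at least $\frac13\ln(1/\delta)$ to $\ln(1/\max\{s^1,s^2\})$, and the theorem follows. ∎

## VI. Localization with an Agent's Own Past Locations

Theorem 1 allows arbitrary convex weights, so removing the weight restrictions of [3] cannot improve the leading term with one anchor, or the order with two. We now also remove the requirement that the vertices belong to other nodes.

**M1:** At each even time $k\ge2$, an agent within distance $r$ of the anchor checks whether $x_k$ lies in a nondegenerate triangle $(0,x_{k-2},x_{k-1})$. If so, it applies Eq. (1) with $\omega=\beta$, using the anchor and its own last records from times $k-2$ and $k-1$. It makes no other updates.

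This rule stores two records and needs no other agent.

**Theorem 4.** *Under A0–A2, with $M=1$ and $N\ge1$, every extended hull algorithm has rate at most $C\delta$, and M1 has rate at least $c\delta$.*

*Proof.* Lemma 1(ii) gives
$$
\ln\frac{g_k}{g_{k+1}}\le256\,\delta\sum_i\Big(\frac1{|x_k^i|}+\frac1{|x_{k+1}^i|}\Big).
$$
Since $1/|x|$ is integrable on $D$, the upper bound follows as in Step 1 of Theorem 1.

Under M1, both stored records have the agent's current residual. An update with anchor coordinate $a_0$ therefore multiplies the residual by $1-(1-\beta)a_0$.

Take $\rho$ as in Section V-C, and let $\ell>0$ belong to the support of $|\xi|$. Use axes in which $x_{k-2}=(R,0)$. With probability bounded below independently of $\delta$, we have $R\in[\rho/2,\rho]$, and the next two displacements lie within $\delta\ell/100$ of
$$
\delta\ell\,(0,1)\qquad\text{and}\qquad\delta\ell\,(-\sqrt3/2,-1/2).
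$$
Write $x_k=ax_{k-2}+bx_{k-1}$. The second coordinate gives $b\in[0.47,0.53]$. The first then gives $(1-a-b)R\in[0.8\,\delta\ell,\,0.9\,\delta\ell]$. Thus $a>0$, the update occurs, and $a_0=1-a-b\ge c\delta$. The ergodic theorem over pairs of steps completes the proof. ∎

## VII. Conclusions

For slowly moving random walkers with exact measurements and fixed anchors, we have found the optimal rate of virtual convex hull localization, with the leading constant for one anchor and up to constant factors for two. In both cases the rate is quadratic in the step size up to logarithmic factors, however much communication is allowed. With one anchor, admitting an agent's own past locations makes it linear.

The results are asymptotic for fixed $N$. Since $\ln\ln(1/\delta)$ grows very slowly, lower-order terms will matter at practical step sizes. We have not determined the leading constant for two anchors or the effect of measurement noise.

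## Appendix A: Proof of Lemma 1

Put $p_i=x_{k_0}^i$ and $f=f_p$, and divide all residuals by $g_{k_0}$. Call a record *old* if it belongs to an anchor or exists at the end of time $k_0$, and *new* otherwise. Old records satisfy $s\ge f(y)$. We first show that every record created by the end of time $k_1$ satisfies
$$
s\ge\frac{f(y)}{1+84\eta/\mu}. \tag{8}
$$

In case (ii), Eq. (3) gives $f(x_{k_1}^i)\le f(p_i)+\frac32\eta\le(1+3\eta/\mu)f(p_i)$. So Eq. (8) holds after the move, and the updates preserve it by Jensen's inequality. Case (i) takes two steps.

*Step 1: An additive bound.* Define
$$
\phi_i(y)=f(y)+\frac1{2N}\big(6N\eta-|y-p_i|\big)_+-3\eta.
$$
Apart from the constant, this replaces the term $|y-p_i|$ in $f$ by $\max\{|y-p_i|,6N\eta\}$. Hence $\phi_i$ is convex and $\frac32$-Lipschitz. Moreover, $\phi_i\le f$, $\phi_i(p_i)=f(p_i)$, and $\phi_i(y)=f(y)-3\eta$ whenever $|y-p_i|\ge6N\eta$.

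We claim that each agent $i$ has residual at least $f(p_i)-\frac32\eta$ throughout the window. This holds initially, and moves preserve it. Suppose that it holds until an update by $i$.

An old record used in the update satisfies $s\ge f(y)\ge\phi_i(y)$. A new one belongs to an agent $j\ne i$, so $|y-p_i|\ge d-\eta\ge6N\eta$, and
$$
s\ge f(p_j)-\tfrac32\eta\ge f(y)-3\eta=\phi_i(y).
$$
Jensen's inequality gives $\sum_l a_ls_l\ge\phi_i(x_k^i)\ge f(p_i)-\frac32\eta$, which proves the claim. In particular, all new records satisfy
$$
s\ge f(y)-3\eta. \tag{9}
$$

*Step 2: A multiplicative bound.* Call agent $i$ *near* if $\mu^i<12\eta$. At most one agent is near, since two near agents would give $d<26\eta<20N\eta$.

A new record of any other agent has $|y|\ge12\eta$. By Eqs. (3) and (9),
$$
s\ge\Big(1-\frac{6\eta}{|y|}\Big)f(y)\ge\frac{f(y)}{1+12\eta/|y|}.
$$
This implies both Eq. (8) and $s\ge f(y)/2$.

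Consequently, every record available to the near agent $i$ satisfies $s\ge f(y)/2$. Each of its updates has $\sum_l a_ls_l\ge f(x_k^i)/2\ge\mu/4$. Its initial residual is at least $\mu/2$, so its residual stays at least $\mu/4$. Its locations satisfy $|y|\le14\eta$, and hence $f(y)\le21\eta$. Eq. (8) follows for this agent too.

*Step 3: Changing the configuration.* In both cases, it remains to replace $p$ by $p'=x_{k_1}$. For fixed $y$, the function $\psi(z)=|y-z|-|z|$ satisfies $|\psi|\le|y|$. Away from $0$ and $y$,
$$
|\nabla\psi(z)|=\left|\frac{z-y}{|z-y|}-\frac z{|z|}\right|\le\frac{2|y|}{|z|}.
$$
If $|p_j|\ge2\eta$, integration from $p_j$ to $p_j'$ gives $|\psi(p_j')-\psi(p_j)|\le4\eta|y|/|p_j|$. If $|p_j|<2\eta$, the same bound follows from $|\psi|\le|y|$. Thus $|\psi(p_j')-\psi(p_j)|\le|y|\min\{2,4\eta/\mu\}$, and Eq. (3) gives
$$
f_{p'}\le\big(1+\min\{2,4\eta/\mu\}\big)f_p.
$$
Since $(1+84z)(1+\min\{2,4z\})\le1+256z$ for $z\ge0$, the lemma follows from Eq. (8). ∎

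## Appendix B: Proof of Lemma 2

We use a Skorokhod embedding; see [9] for the standard Brownian facts used here and below. Let $\ell_k$ be independent copies of $|\xi|$, independent of $B$. Put $\tau_0=0$, and let $\tau_k$ be the first time from $\tau_{k-1}$ on at which $|B-B_{\tau_{k-1}}|=\delta\ell_k$. By rotation invariance, $(B_{\tau_k})$ has the law of $(W_k)$.

The variables $(\tau_k-\tau_{k-1})/\delta^2$ are independent and have a common law that does not depend on $\delta$. Their mean is $\mathbb E|\xi|^2/2$, and all their moments are finite. By the Doob and Marcinkiewicz–Zygmund inequalities, $\max_{k\le T/h}|\tau_k-kh|$ is $O(\delta)$ in each fixed $L^p$ norm. Hence, outside an event whose probability is smaller than any fixed power of $\delta$,
$$
|\tau_{\lfloor u/h\rfloor}-u|\le2\delta^{0.9}\qquad\text{for all }u\le T.
$$
Outside another such event, $B$ oscillates by at most $\delta^{1/3}$ on every subinterval of $[0,T+1]$ of length $2\delta^{0.9}$. This proves (a).

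For (b), the Cameron–Martin formula and symmetry give
$$
\mathbb P\Big(\sup_{u\le T}|B_u-\gamma(u)|\le\frac\varepsilon2\Big)\ge e^{-K^2T/2}\,\mathbb P\Big(\sup_{u\le T}|B_u|\le\frac\varepsilon2\Big)>0.
$$
We combine this with (a). ∎

## Appendix C: Proof of Lemma 3

Scaling shows that $\mathbb EV/t$ does not depend on $\delta$. It is finite because $A_\varepsilon\le\pi(n+1)\varepsilon^2$.

Let $T_x$ be the first time the walk is within $\varepsilon$ of $x$. The strong Markov property at $T_x$ gives
$$
\mathbb EA_\varepsilon^2\le2\iint\mathbb P(T_x\le T_y\le n)\,dy\,dx\le2(\mathbb EA_\varepsilon)^2.
$$
Minkowski's integral inequality then gives $\mathbb EV^2\le2(\mathbb EV)^2$.

For the asymptotic bound, scale so that $t=1$, which makes $\delta\asymp n^{-1/2}$. Let $\sigma(\varepsilon)$ be the expected area of the $\varepsilon$-neighborhood of $B[0,1]$. Spitzer's theorem [10], after Brownian scaling, states that
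$$
\sigma(\varepsilon)\sim\frac{\pi}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0).
$$
Lemma 2(a) with $p=3$ gives $\mathbb EA_\varepsilon\le\sigma(\varepsilon+\delta^{1/3})+O(\delta)$ for $\varepsilon\le1$.

We split the integral for $\mathbb EV$ into three ranges. The range $\varepsilon<\delta$ contributes $O(n\delta^2)=O(1)$. The range $\delta\le\varepsilon<\delta^{1/3}$ contributes at most $(\sigma(2\delta^{1/3})+O(\delta))\ln(1/\delta)=O(1)$. The rest contributes at most
$$
\int_{\delta^{1/3}}^1\sigma(2\varepsilon)\frac{d\varepsilon}\varepsilon+o(1)=(\pi+o(1))\ln\ln n.\qquad∎
$$

## Appendix D: Proof of Lemma 4

Let $p_u(x,y)$ be the transition density of reflected Brownian motion in $D$. Its cosine expansion shows that it converges to $1/|D|$ uniformly and exponentially fast. Hence $\int_0^Tp_u(x,y)\,du\ge(T-C_0)/|D|$. The expected time spent within $\varepsilon$ of the origin during $[0,T]$ is thus at least $\pi\varepsilon^2(T-C_0)/|D|$.

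The density $p_u$ is also the sum of the Gaussian kernel over the preimages of $y$ under $F$. For $x,y$ near the origin, all preimages other than $y$ are bounded away from $x$. Therefore
$$
\int_0^Tp_u(x,y)\,du\le\frac1\pi\ln\frac1{|x-y|}+O_T(1).
$$
From any point of the disc of radius $\varepsilon$, the expected time spent in that disc during $[0,T]$ is consequently at most $\varepsilon^2(\ln(1/\varepsilon)+C_T)$. By the strong Markov property at the first entrance, the hitting probability is at least the ratio of these two bounds. ∎

## References

[1] U. A. Khan, S. Kar, and J. M. F. Moura, "Distributed sensor localization in random environments using minimal number of anchor nodes," *IEEE Trans. Signal Processing*, vol. 57, no. 5, pp. 2000–2016, 2009.

[2] Y. Diao, Z. Lin, and M. Fu, "A barycentric coordinate based distributed localization algorithm for sensor networks," *IEEE Trans. Signal Processing*, vol. 62, no. 18, 2014.

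[3] S. Safavi and U. A. Khan, "Localization in mobile networks via virtual convex hulls," arXiv:1504.01207.

[4] S. Safavi and U. A. Khan, "An opportunistic linear-convex algorithm for localization in mobile robot networks," arXiv:1703.06387.

[5] S. Safavi, U. A. Khan, S. Kar, and J. M. F. Moura, "Localization in internets of mobile agents: A linear approach," arXiv:1802.04345.

[6] S. Safavi and U. A. Khan, "Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion," arXiv:1412.8018.

[7] A. D. Sarwate and A. G. Dimakis, "The impact of mobility on gossip algorithms," arXiv:0810.2513.

[8] M. B. Larsen, "Synthetic long baseline navigation of underwater vehicles," in *Proc. MTS/IEEE OCEANS*, 2000.

[9] P. Mörters and Y. Peres, *Brownian Motion*. Cambridge University Press, 2010.

[10] F. Spitzer, "Electrostatic capacity, heat flow, and Brownian motion," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 3, pp. 110–121, 1964.
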